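# The price of burstiness in Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run average reward that a finite Markov decision process loses when $m$ burstiness constraints, with burst allowance $\sigma$, must hold with probability one. We find all possible rates at which this loss vanishes as $\sigma$ grows. For every model with grid-valued constraints and every feasible initial state, the loss is either $\Theta(\sigma^{-k})$ for an integer $1\le k\le 2m$, or $\exp(-\Theta(\sigma^k))$ for an integer $1\le k\le m$, or eventually zero. All $3m+1$ cases occur. No ergodicity, Slater or nondegeneracy condition is needed. For communicating models with a strictly safe action in each state, the polynomial exponent is computable in polynomial time, without augmenting the state.

*Keywords:* Dynamic programming; Constrained Markov decision processes; Burstiness constraints; Asymptotic analysis

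## 1. Introduction

Cost vectors $d_t\in\mathbb R^m$ obey burstiness constraints with rate $\rho\in\mathbb R^m$ and allowance $\sigma\ge0$ if, in every coordinate,

$$\sum_{t=t_1}^{t_2}(d_t-\rho)\le\sigma\qquad\text{for all }0\le t_1\le t_2. \tag{1}$$

These are the token-bucket constraints of Cruz (1991). Golan & Shimkin (2024) imposed them, with probability one, on the running costs of a finite Markov decision process (MDP). For fixed $\sigma$ they reduced the problem to an ordinary MDP, with a state space larger by a factor of order $\sigma^m$.

This leaves open how $\sigma$ should be chosen. A small allowance protects the downstream system and keeps the computation manageable, but it costs reward. We call the reward lost, relative to the limit $\sigma\to\infty$, the *price of burstiness*. Under natural conditions it is the gap between burstiness-constrained MDPs and classical constrained MDPs (Altman, 1999; Ross & Varadarajan, 1989). We determine its order of magnitude in every finite model with grid-valued constraints.

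Trade-offs of this kind are known for particular systems with exogenous randomness, such as wireless links (Neely, 2007) and energy-harvesting nodes (Srivastava & Koksal, 2013). Onyeze, Sinclair, Hssaine, & Banerjee (2025) prove a transition between inverse-linear and exponential loss in an inventory model. For general finite controllers, Brázdil, Klaška, Kučera, & Novotný (2014) study the large-battery limit of deterministic systems and ask about MDPs. Brázdil, Kučera, & Novotný (2016) compute limit values for MDPs with one energy counter of unlimited capacity.

The closest methods come from the analysis of vector addition systems, whose counters start at $n$ and are bounded on one side only. Polynomial termination times in strongly connected deterministic systems have integer degrees (Brázdil et al., 2018; Zuleger, 2020). For strongly connected probabilistic systems, Ajdarów (2025) proves that the termination time is, with high probability, either $n^{k+o(1)}$ or at least $\exp(n^{1/2-o(1)})$. Ajdarów (2026) gives a related dichotomy without connectivity. We borrow from these papers the repeated removal of transitions by linear programming, and the idea that noise must lie in a subspace that can be reset. Their results do not involve rewards or constraints that must hold forever, and they leave the superpolynomial probabilistic rates undetermined.

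Our contributions are the following.

1. We list all possible rates for the price of burstiness, with matching upper and lower bounds. In particular, the price is always $O(1/\sigma)$.
2. We show that every listed rate occurs, including $\sigma^{-2m}$ and $\exp(-\Theta(\sigma^m))$.
3. For communicating models with strictly safe actions, we compute the polynomial exponent in time polynomial in the input, for any number of constraints.

Two constructions supply the upper bounds. For polynomial rates, we lift solutions of a linear program to exact stationary measures, using modules of Laurent polynomials. Positivity in such modules was studied by Einsiedler, Mouat, & Tuncel (2003). For exponential rates, we interleave a tree of deterministic plans. This is a quantitative, probabilistic version of the strategy-splitting argument for energy games (Chatterjee, Doyen, Henzinger, & Raskin, 2010).

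Section 2 states the results, and Section 3 introduces an auxiliary problem about stationary flows. Sections 4 and 5 solve that problem. Section 6 returns to constrained optimization, Section 7 gives examples, and Section 8 concludes.

## 2. Model and problem formulation

### 2.1. The constrained MDP

The model has a finite state set $S$, finite action sets $A_s$, transition probabilities $p(s'|s,a)$, rewards $r(s,a)$ and costs $d(s,a)\in\mathbb R^m$, where $m\ge1$. Probabilities and rewards are arbitrary reals. Throughout, we use the grid condition under which Golan & Shimkin obtain finite algorithms.

**Assumption 1** (Grid-valued constraints). After a choice of units, $w(s,a)\triangleq d(s,a)-\rho$ belongs to $\mathbb Z^m$.

A policy, possibly randomized and history dependent, is *$\sigma$-feasible* from $s$ if (1) holds almost surely with $d_t=d(s_t,a_t)$. For integer $\sigma$, let

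$$J_\sigma(s)=\sup_{\pi\ \sigma\text{-feasible}}\ \liminf_{N\to\infty}\frac1N\,\mathbb E^\pi_s\sum_{t<N}r(s_t,a_t).$$

We use the following facts from Golan & Shimkin (2024, Lemma 1 and Section 6.2). Set $y_0=0$ and

$$y_{t+1}=(y_t+w(s_t,a_t))^+. \tag{2}$$

Then (1) is equivalent to $y_t\le\sigma$ for all $t$. If a $\sigma$-feasible policy exists, $J_\sigma(s)$ is attained by a deterministic policy that is stationary in $(s_t,y_t)$.

A feasible policy remains feasible after any history of positive probability. We may therefore delete the states that are infeasible for every $\sigma$, together with the actions that can lead to them. From now on, every state has a $\sigma_0$-feasible policy for some fixed $\sigma_0$. Note also that allowances add when cost sequences are concatenated.

The values $J_\sigma(s)$ increase to a limit $J_\infty(s)$. For a fixed initial state $s_0$, the **price of burstiness** is

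$$\Delta(\sigma)=J_\infty(s_0)-J_\sigma(s_0).$$

All asymptotic constants may depend on the model. We write $|x|$ for the maximum norm and $\iota_1,\dots,\iota_m$ for the unit vectors of $\mathbb R^m$.

### 2.2. Main results

**Theorem 1** (Classification). *Exactly one of the following holds as $\sigma\to\infty$:*

1. *$\Delta(\sigma)=\Theta(\sigma^{-k})$ for an integer $k\in\{1,\dots,2m\}$;*
2. *$\Delta(\sigma)=\exp(-\Theta(\sigma^k))$ for an integer $k\in\{1,\dots,m\}$;*
3. *$\Delta(\sigma)=0$ for all large $\sigma$.*

*For every $m$, each of these $3m+1$ cases occurs. Under the discounted criterion, the price falls under case 2 or case 3.*

The allowance needed to come within $\eta$ of the limit is therefore $\Theta(\eta^{-1/k})$, or $\Theta((\log 1/\eta)^{1/k})$, or bounded. By monotonicity, the same rates hold when the constraints have different allowances that grow in fixed positive proportions.

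The next assumption is used only in Theorem 2.

**Assumption 2.** The MDP is communicating, and every state has an action with $d(s,a)<\rho$ in all coordinates.

The classical constrained MDP is described by the linear program

$$\max\Big\{\sum fr:\ f\ge0,\ \sum f=1,\ \sum fd\le\rho,\ \sum_af(s',a)=\sum_{s,a}f(s,a)p(s'|s,a)\ \ \forall s'\Big\}. \tag{3}$$

**Theorem 2** (Communicating models). *Let Assumption 2 hold.*

(i) *$J_\infty(s)$ equals the value of (3) for every $s$.*

(ii) *For rational data, one can decide in polynomial time whether case 1 of Theorem 1 holds, and if so compute $k$.*

(iii) *Suppose $\rho$ lies outside a certain finite union of proper affine subspaces, determined by $p$ and $d$. If some optimal solution of (3) is supported on a single recurrent class, then $\Delta(\sigma)\le\exp(-\Omega(\sigma))$. Otherwise $\Delta(\sigma)=\Theta(1/\sigma)$.*

## 3. Flows and the core

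### 3.1. Systems and circulations

A *system* consists of finite sets $S$ of states and $E$ of *moves*. A move $e$ has a source $s(e)$, an increment $w(e)\in\mathbb Z^m$ and a distribution $p_e$ on $S$. Playing it in the *configuration* $(s(e),x)$ leads to $(s',x+w(e))$ with probability $p_e(s')$. We call $x$ the *position*. We write $p_eh=\sum_{s'}p_e(s')h(s')$, and let $\underline p$ be the smallest positive transition probability.

The system of our MDP has one move for each state-action pair. It also has, at each state, $m$ *waste loops* with increments $\iota_1,\dots,\iota_m$. These take no time and earn no reward. A step of (2) is an action followed by waste loops. Conversely, if the position stays in the box $|x|\le n$, the actions played satisfy (1) with $\sigma=2n$.

Until Section 6 the system is arbitrary. A *transition* is a pair $(e,s')$ with $p_e(s')>0$, viewed as an edge from $s(e)$ to $s'$ with increment $w(e)$. A nonempty set $C$ of moves is an *end component* if its transitions form a strongly connected graph $G(C)$. The vertex set of this graph is $S(C)$. The *components* of a set of moves are the maximal end components it contains. Their state sets are disjoint.

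A *circulation* on $A\subset E$ is a vector $f\in\mathbb R^A$, of any sign, with

$$\sum_ef(e)(p_e-\delta_{s(e)})=0,$$

where $\delta_s$ is the unit mass at $s$. Its *drift* is $w(f)=\sum_ef(e)w(e)$. We use two standard facts (see de Alfaro, 1997; Puterman, 1994).

* The supports of nonnegative circulations are exactly the unions of end components.
* If $h(s(e))\ge p_eh$ throughout an end component $C$, then $h$ is constant on $S(C)$. Hence the vectors $p_e-\delta_{s(e)}$, $e\in C$, span all zero-sum vectors on $S(C)$.

For a union $A$ of end components, define

$$L(A)=\{w(f): f\text{ a circulation on }A\},\qquad V(A)=\operatorname{span}\{\text{increments of directed cycles of transitions of }A\}.$$

Cycle decomposition gives $L(A)\subset V(A)$.

A set is *balanced* if it carries a strictly positive circulation with zero drift; the empty set counts as balanced. Unions of balanced sets are balanced, so every $A$ has a largest balanced subset $\operatorname{bal}(A)$. If $A$ is balanced, every vector of $L(A)$ is the drift of a positive circulation on $A$. An end component $C$ is *stable* if it is balanced and $L(C)=V(C)$.

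**Lemma 3** (Linear certificates).

(i) *For any $A\subset E$ there are $\theta\in\mathbb R^m$ and $h:S\to\mathbb R$ such that $\theta\cdot w(e)+p_eh-h(s(e))$ is zero on $\operatorname{bal}(A)$ and positive on the rest of $A$.*

(ii) *Let $A$ be a union of end components, and let $\Pi$ be the orthogonal projection onto $L(A)^\perp$. There is $h:S\to\mathbb R^m$ with $\Pi w(e)+p_eh-h(s(e))=0$ on $A$.*

**Proof.** For each $e\in A\setminus\operatorname{bal}(A)$, Farkas' lemma gives a pair $(\theta,h)$ making the expression in (i) nonnegative on $A$ and positive at $e$. Add these pairs. Summing against a positive zero-drift circulation shows that the expression vanishes on $\operatorname{bal}(A)$. Part (ii) holds because $\Pi w$ annihilates every circulation on $A$. □

The function in (ii) is unique up to a constant on each component. Call $e$ *quiet in $A$* if this function is constant on the support of $p_e$. Every transition of a quiet move satisfies $\Pi w(e)+h(s')-h(s(e))=0$. Thus **a cycle of quiet moves has its increment in $L(A)$**.

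### 3.2. Flows

For a function $\Phi$ of configurations, put

$$\nabla_e\Phi(x)=\sum_{s'}p_e(s')\Phi(s',x+w(e))-\Phi(s(e),x).$$

A *signed flow* is a finitely supported function $\mu:E\times\mathbb Z^m\to\mathbb R$ such that

$$\sum_{e,x}\mu(e,x)\nabla_e\Phi(x)=0\qquad\text{for all }\Phi. \tag{4}$$

It has *radius $n$* if it vanishes for $|x|>n$, and it is a *flow* if it is nonnegative. Write $\mu(e)=\sum_x\mu(e,x)$ and $\mu(A)=\sum_{e\in A}\mu(e)$. By (4), the vector $(\mu(e))_e$ is a circulation with zero drift. Translates and sums of flows are flows.

A nonzero flow is an invariant measure of the finite Markov chain that plays $e$ in $(s(e),x)$ with probability proportional to $\mu(e,x)$. All configurations of this chain are recurrent. The flows of radius $n$ form a polyhedral cone, whose extreme rays come from recurrent classes of deterministic stationary strategies.

Flows also arise from regeneration. Suppose a strategy stays in a box and runs in rounds of finite expected length, whose starting configurations form a Markov chain. Under a stationary law of that chain, the expected occupation measure of one round is a flow, since (4) telescopes.

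**Lemma 4** (Test functions). *Let $\mu$ be a flow of radius $n\ge1$.*

(i) *For any $A\subset E$, $\mu(A\setminus\operatorname{bal}(A))=O(\mu(E\setminus A))$.*

*Further, let $F$ be a union of end components, $D$ a component of $F$, and $A\subset D$.*

(ii) *$\mu(A\setminus\operatorname{bal}(A))=O\big(\mu(D\setminus A)+n\mu(E\setminus F)\big)$.*

(iii) *If $A$ is a union of end components, the moves of $A$ that are not quiet in $A$ have mass $O\big(n\mu(D\setminus A)+n^2\mu(E\setminus F)\big)$.*

**Proof.** For (i), apply (4) to $\Phi=\theta\cdot x+h(s)$ from Lemma 3(i). For (ii), multiply this function by $\mathbf 1\{s\in S(D)\}$. Then $\nabla_e\Phi$ is unchanged on $D$, zero on $F\setminus D$, and $O(n)$ outside $F$.

For (iii), take $\Phi=\|\Pi x+h(s)\|_2^2\,\mathbf 1\{s\in S(D)\}$, with $\Pi,h$ from Lemma 3(ii). On $A$,

$$\nabla_e\Phi=\sum_{s'}p_e(s')\|h(s')-p_eh\|_2^2,$$

which is a positive constant unless $e$ is quiet. Elsewhere $\nabla_e\Phi$ is $O(n)$ on $D\setminus A$, zero on $F\setminus D$, and $O(n^2)$ outside $F$. □

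The *core* $E^*$ is the set of moves that have positive mass in some flow. Fix a flow $\mu^*$ that gives positive mass to all of them. The core is a union of end components.

**Lemma 5** (Properties of the core).

(i) *Every component $D$ of $E^*$ is stable, and all its moves are quiet in $D$.*

(ii) *Let $(e,s')$ be a transition of the core. From either of the configurations $(s(e),x)$ and $(s',x+w(e))$, one can reach the other almost surely, in expected time $O(1)$, while staying within distance $O(1)$ of $x$.*

(iii) *Let $\nu$ be a signed flow on $E^*$ of radius $n$, whose negative part has total mass $b$. There is a flow $\mu$ of radius $n+O(1)$ with $0\le\mu(e)-\nu(e)\le O(b)$ for all $e$.*

**Proof.** For (i), apply Lemma 4 to $\mu^*$ with $F=E^*$ and $A=D$.

For (ii), a translate of the transition occurs in a recurrent class of the chain of $\mu^*$. Run the translated chain from one endpoint until it hits the other.

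For (iii), cancel each negative entry $\nu(e,x)$ by adding a suitable multiple of a translate of $\mu^*$. □

### 3.3. The cost ratio

Fix a set $T\subset E$ of *timed* moves that meets the core, and a set $B\subset E$ of *costly* moves. For large $n$, define the *cost ratio*

$$\varepsilon(n)=\min\{\mu(B)/\mu(T):\ \mu\text{ a flow of radius }n,\ \mu(T)>0\}.$$

The minimum is attained on an extreme ray. An end component is *eligible* if it lies in $E^*\setminus B$ and meets $T$. The next two sections determine the order of $\varepsilon(n)$.

## 4. Rate analysis: Polynomial regime

### 4.1. The level sets

We define decreasing unions of end components $F_j$. Informally, $F_j$ contains the moves that can be played $n^j$ times per costly move.

Set $F_j=E^*$ for $j\le0$. For $j\ge0$, let $Q_j$ consist of the moves $e\in F_j\setminus B$ that are quiet in $F_j\cap D$, where $D$ is the component of $F_{j-1}$ containing $e$. Then set

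$$F_{j+1}=\bigcup_{C\text{ a component of }F_j}\operatorname{bal}(Q_j\cap C). \tag{5}$$

The following hold for every integer $j$. For $j<0$ they follow from Lemma 5(i).

* **(a)** $F_{j+1}\cap C$ is balanced for every component $C$ of $F_j$.
* **(b)** $V(F_{j+1}\cap D)\subset L(F_j\cap D)$ for every component $D$ of $F_{j-1}$.

**Proposition 6** (Polynomial lower bound). *If $F_{k+1}\cap T=\emptyset$, then $\varepsilon(n)=\Omega(n^{-k})$.*

**Proof.** We show that $\mu(E\setminus F_j)=O(n^{j-1})\mu(B)$ for all flows of radius $n$. The left side is zero for $j\le0$. Assume the bound for $j-1$ and $j$, where $j\ge0$.

Lemma 4(iii), with $F=F_{j-1}$ and $A=F_j\cap D$, gives $\mu(E\setminus Q_j)=O(n^j)\mu(B)$. Lemma 4(ii), with $F=F_j$ and $A=Q_j\cap C$, then gives $\mu(Q_j\setminus F_{j+1})=O(n^j)\mu(B)$. This completes the induction. Finally, $\mu(T)\le\mu(E\setminus F_{k+1})$. □

**Proposition 7** (At most $2m$ levels). *If $F_{2m+1}$ meets $T$, there is an eligible stable end component.*

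**Proof.** Fix $e\in F_{2m+1}\cap T$, and let $D_j$ be the component of $F_j$ containing it. Put $L_j=L(F_j\cap D_{j-1})$ for $0\le j\le2m+2$. These subspaces of $\mathbb R^m$ decrease, so $L_j=L_{j+2}$ for some even $j\le2m$. For $C=D_{j+1}$, property (b) gives

$$V(C)\subset L_j=L_{j+2}=L(F_{j+2}\cap C)\subset L(C)\subset V(C).$$

Hence all these spaces coincide. By (a), the drift of a positive circulation on $C$ can be cancelled by a nonnegative circulation on $F_{j+2}\cap C$. Thus $C$ is balanced, and so stable. It contains $e$ and lies in $F_1\subset E^*\setminus B$. □

### 4.2. Lifting circulations to flows

Represent a finitely supported array $u(e,x)$ by the Laurent polynomials $u_e(z)=\sum_xu(e,x)z^x$. It is a signed flow exactly when

$$\partial u\triangleq\sum_eu_e(z)\,\big(z^{w(e)}p_e-\delta_{s(e)}\big)=0.$$

Write $\mathbf 1=(1,\dots,1)$.

**Lemma 8** (Lifting). *Let $k\ge0$. Let $(F_j)_{j\le k}$ be any decreasing sequence of unions of end components that is constant for $j\le0$ and satisfies (b) for $j<k$. Let $f$ be a circulation on $F_k$ whose restriction to each component of $F_{k-1}$ has zero drift. Then there is a signed flow $u$ on $F_0$ such that:*

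* *$u_e(\mathbf 1)=f(e)$ for all $e$;*
* *for $0\le j<k$ and $e\in F_j\setminus F_{j+1}$, the polynomial $u_e$ vanishes at $\mathbf 1$ to order at least $k-j$.*

**Proof.** Let $R$ be the ring of real rational functions of $z$ that are regular at $\mathbf 1$. It is a Noetherian local ring, whose maximal ideal $\mathfrak m$ consists of the functions vanishing at $\mathbf 1$.

For a subspace $V$ spanned by integer vectors, let $I(V)\subset\mathfrak m$ be the ideal generated by $z^v-1$, $v\in V\cap\mathbb Z^m$. The identity

$$(z^{v+v'}-1)-(z^v-1)-(z^{v'}-1)=(z^v-1)(z^{v'}-1)$$

shows that $v\mapsto z^v-1$ is additive modulo $\mathfrak mI(V)$. It therefore extends to a real-linear map $V\to I(V)/\mathfrak mI(V)$.

Define submodules of $R^S$ by

$$M_j=\partial(R^{F_j}),\qquad P_j=M_{j-1}+\sum_{D\text{ a component of }F_{j-1}}I\big(V(F_j\cap D)\big)R^{S(D)}.$$

*Step 1.* Let $j\le k$, let $D$ be a component of $F_{j-1}$, and let $g$ be a circulation on $F_j\cap D$ with drift $v\in\mathbb Z^m$. We claim that

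$$\partial g-(z^v-1)\delta_s\in\mathfrak mP_j\qquad\text{for every }s\in S(D). \tag{6}$$

Write $V=V(F_j\cap D)$. In each component of $F_j\cap D$, fix a base state, and let $\eta(s')$ be the increment of some path from it to $s'$. For each transition $t=(e,s')$ of $F_j\cap D$, put

$$g_t=g(e)p_e(s'),\qquad v_t=\eta(s(e))+w(e)-\eta(s').$$

The vector $v_t$ is a difference of increments of two closed walks, so $v_t\in V\cap\mathbb Z^m$. Since $g$ is a circulation, $\sum_tg_tv_t=v$.

Let $\tilde g_e=g(e)z^{\eta(s(e))}$. Then $\partial\tilde g-\partial g\in\mathfrak mM_j\subset\mathfrak mP_j$. The circulation equations also give

$$\partial\tilde g=\sum_{t=(e,s')}g_t\,(z^{v_t}-1)\,z^{\eta(s')}\delta_{s'}.$$

Now $\delta_{s'}-\delta_s$ is a real combination of the vectors $p_e-\delta_{s(e)}$, $e\in D$. Hence

$$z^{\eta(s')}\delta_{s'}-\delta_s\in M_{j-1}+\mathfrak mR^{S(D)}.$$

Multiplication by $z^{v_t}-1\in I(V)$ takes this module into $\mathfrak mP_j$. Therefore, modulo $\mathfrak mP_j$,

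$$\partial g\equiv\sum_tg_t(z^{v_t}-1)\delta_s\equiv(z^v-1)\delta_s,$$

where the last step uses the linearity noted above. This proves (6).

*Step 2.* Let $j<k$. Apart from $M_j$, the module $P_{j+1}$ is generated by elements $(z^v-1)\delta_s$, where $s\in S(C)$ and $v\in V(F_{j+1}\cap C)\cap\mathbb Z^m$ for a component $C$ of $F_j$. Let $D$ be the component of $F_{j-1}$ containing $C$. By (b), $v$ is the drift of a circulation on $F_j\cap D$. So (6) yields

$$P_{j+1}\subset M_j+\mathfrak mP_j. \tag{7}$$

For $j=-1$ this reads $P_0\subset M_0+\mathfrak mP_0$. Since $P_0$ is finitely generated and contains $M_0$, Nakayama's lemma gives $P_0=M_0$.

*Step 3.* Apply (6), with $v=0$, to the restriction of $f$ to each component of $F_{k-1}$. Iterating (7) gives

$$\partial f\in\mathfrak mP_k\subset\sum_{j=0}^{k-1}\mathfrak m^{k-j}M_j+\mathfrak m^{k+1}M_0.$$

Subtract from $f$ a preimage of $\partial f$ in $\sum_{j<k}\mathfrak m^{k-j}R^{F_j}+\mathfrak m^{k+1}R^{F_0}$, where $j$ runs from $0$ to $k-1$. The result lies in the kernel of $\partial$ and has the required values and orders of vanishing. Multiply it by a common denominator that equals $1$ at $\mathbf 1$. □

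**Proposition 9** (Upper bounds).

(i) *If $k\ge0$ and $F_k$ meets $T$, then $\varepsilon(n)=O(n^{-k})$.*

(ii) *If there is an eligible stable end component, then $\varepsilon(n)\le\exp(-\Omega(n))$.*

**Proof.** If $u$ is a signed flow and $\psi$ is finitely supported, then $(u*\psi)(e,x)=\sum_yu(e,y)\psi(x-y)$ is a signed flow.

(i) For $k=0$, use $\mu^*$. Let $k\ge1$. For $1\le i\le k$, property (a) provides a positive circulation $f_i$ on $F_i$ with zero drift on each component of $F_{i-1}$. Let $u_i$ be its lift from Lemma 8.

Fix a smooth function $\varphi\ge0$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$. Put

$$\psi_i(x)=\varphi\big(x/(3^{k-i}n)\big),\qquad\nu_i=n^i\,u_i*\psi_i.$$

Convolution with a polynomial that vanishes to order $l$ at $\mathbf 1$ is a combination of $l$-th order differences. Applied to $\psi_i$, it gives $O(n^{-l})$ uniformly. So, with $l(e)=\max\{l\le k:e\in F_l\}$,

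$$\nu_i(e,x)=n^if_i(e)\psi_i(x)+O\big(n^{\min\{l(e),\,i-1\}}\big). \tag{8}$$

For large $n$, the error term vanishes outside the box $|x|\le3^{k-i+1}n$. On that box, $\psi_j=1$ for all $1\le j<i$.

An error of order $n^j$ in (8), with $j\ge1$, occurs only when $i>j$ and $e\in F_j$. It is thus dominated by a constant multiple of the main term of $\nu_j$. Choose $K_k=1$, and then $K_{k-1},\dots,K_1$ successively large enough. The signed flow $\nu=\sum_iK_i\nu_i$ has radius $O(n)$ and satisfies $\nu\ge-O(1)$ everywhere.

Costly core moves have $l(e)=0$, so $\nu(B)=O(n^m)$. Also $\nu(e)=\sum_iK_in^if_i(e)\sum_x\psi_i(x)$, so $\nu(T)=\Omega(n^{k+m})$. Apply Lemma 5(iii) with $b=O(n^m)$.

(ii) Let $f$ be a positive zero-drift circulation on the given end component $C$. Lift it to $u$ by Lemma 8, with $k=0$ and the constant sequence $C$. Put $\psi(x)=\exp(-\alpha|x|)\mathbf 1\{|x|\le n\}$. For $e\in C$ and $|x|\le n-O(1)$,

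$$(u*\psi)(e,x)=\exp(-\alpha|x|)\big(f(e)+O(\alpha)\big).$$

This is positive for a small fixed $\alpha>0$. The remaining entries have total absolute mass $O(n^m\exp(-\alpha n))$. Since $C$ avoids $B$ and meets $T$, Lemma 5(iii) gives the claim. □

## 5. Rate analysis: Exponential regime

The exponential rates depend on how long the controller can hold out when some random outcomes never occur. We first need a result about deterministic walks.

### 5.1. Walks in a box

A directed multigraph with integer increments is a system with deterministic moves, so the terminology of Section 3.1 applies to it. A walk has *radius $n$* if all its partial increments have norm at most $n$.

**Lemma 10** (Return walks). *Let $H$ be strongly connected, $H'\subset H$ balanced, and $v\in V(H')$. Any two vertices are joined by a walk that uses every edge of $H$, has length $O(1+|v|)$, and has increment $-v+O(1)$.*

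**Proof.** Since $H'$ is balanced, the increments of its simple cycles generate $V(H')$ as a cone. Write $-v$ as a nonnegative combination of them with coefficients $O(|v|)$. Round the coefficients down, and insert the cycles into a fixed walk through all edges. □

The next lemma is a version, for boxes, of the decomposition of Brázdil et al. (2018).

**Lemma 11** (Counting marked edges). *Let $H$ be strongly connected, with a nonempty set of marked edges. There is a unique $\kappa(H)\in\{1,\dots,m,\infty\}$ with the following properties.*

(i) *If $\kappa(H)<\infty$, every walk of radius $n$ has $O(n^{\kappa(H)})$ marked edges.*

(ii) *For each integer $1\le k\le\kappa(H)$, every vertex is the start of a walk of radius $O(n)$ and length $O(n^k)$ with at least $n^k$ marked edges.*

**Proof.** Uniqueness is clear. For existence, use induction on the number of edges. If $H$ is balanced, it has a positive integer circulation with zero drift. Repeating the corresponding Euler tour shows that $\kappa(H)=\infty$.

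Otherwise, let $H_1,H_2,\dots$ be the components of $\operatorname{bal}(H)$ that contain marked edges. Set $\kappa(H)=1+\max_i\kappa(H_i)$, where an empty maximum is $0$. Take $\theta,h$ from Lemma 3(i). The vector $\theta$ is orthogonal to every $V(H_i)$, but not to $V(H)$. Inductively, a finite $\kappa(H)$ is at most $\dim V(H)\le m$.

Along a walk, $\theta\cdot x+h(s)$ never decreases, and it increases by at least a fixed amount on each edge outside $\operatorname{bal}(H)$. A walk of radius $n$ thus has $O(n)$ such edges. Each piece between them has radius $2n$ and stays in one component of $\operatorname{bal}(H)$. This proves (i).

For (ii) with $k=1$, repeat a closed walk through a marked edge $n$ times. For $k\ge2$, take the walk for $k-1$ in some $H_i$ with $\kappa(H_i)\ge k-1$. Its increment has norm $O(n)$ and is within $O(1)$ of $V(H_i)$. Close it up by Lemma 10, with $H'=\operatorname{bal}(H)$. The resulting closed walk has radius $O(n)$, length $O(n^{k-1})$ and increment $O(1)$. Walk to its start and repeat it $n$ times. □

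### 5.2. Robust end components

A *veto* in an end component $C$ is a nonempty set $Z$ of its transitions whose removal leaves every move of $C$ with at least one transition. A move is *affected* if it loses a transition. In $G(C)-Z$, mark the remaining transitions of affected moves.

A *bottom class* of $G(C)-Z$ is a strongly connected component with no outgoing edge. Every bottom class contains a marked edge. Otherwise it would be closed in $G(C)$, hence equal to $G(C)$, and $Z$ would be empty.

**Definition 1.** For $k\ge2$, an end component $C$ is *$k$-robust* if it is balanced and $\kappa(H)\ge k$ for every veto $Z$ and every bottom class $H$ of $G(C)-Z$.

**Proposition 12** (Exponential lower bound). *Let $k\ge1$. If no eligible end component is $(k+1)$-robust, then $\varepsilon(n)\ge\exp(-O(n^k))$.*

**Proof.** Consider the sets $A\subset E^*\setminus B$ for which

$$\mu(E\setminus A)\le\exp(O(n^k))\,\mu(B) \tag{9}$$

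holds uniformly over flows of radius $n$. The set $E^*\setminus B$ is one of them. Choose a minimal one. By Lemma 4(i), $A=\operatorname{bal}(A)$, so $A$ is a union of end components. By Lemma 4(ii), each component $C$ of $A$ is balanced.

Suppose some such $C$ has a veto with a bottom class $H$ satisfying $\kappa(H)\le k$. For $s$ in $H$ and $|x|\le n$, let $N(s,x)$ be the largest number of marked edges on a walk in $H$ that starts at $(s,x)$ and stays in the box. By Lemma 11, $N=O(n^k)$. Put

$$\Phi(s,x)=(\underline p/2)^{N(s,x)}$$

on these configurations, and $\Phi=0$ elsewhere.

Let $e\in A$ and $\mu(e,x)>0$. Then both $x$ and $x+w(e)$ lie in the box. There are three cases.

* If $s(e)$ is outside $H$, then $\nabla_e\Phi(x)\ge0$.
* If $s(e)$ is in $H$ and $e$ is unaffected, all its transitions lie in $H$ and none increases $N$. Again $\nabla_e\Phi(x)\ge0$.
* If $s(e)$ is in $H$ and $e$ is affected, a marked transition decreases $N$ by at least one. Hence $\nabla_e\Phi(x)\ge\Phi(s(e),x)\ge\exp(-O(n^k))$.

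Outside $A$ we have $\nabla_e\Phi\ge-1$. By (4), the moves of the third kind have mass at most $\exp(O(n^k))\mu(E\setminus A)$. Removing them preserves (9), which contradicts minimality.

All components of $A$ are therefore $(k+1)$-robust. By hypothesis none meets $T$, so (9) bounds $\mu(T)$. □

**Proposition 13** (Exponential upper bound). *Let $k\ge2$. If some eligible end component $C$ is $k$-robust, then $\varepsilon(n)\le\exp(-\Omega(n^k))$.*

**Proof.** We construct a strategy that runs in rounds. In each round it tries to follow a planned walk. While it waits for the next transition of that walk, it follows a second walk that avoids this transition, and so on recursively.

*The plans.* A *node* is a sequence $\zeta=(t_1,\dots,t_j)$ of distinct transitions of $C$ that is empty or forms a veto. There are finitely many nodes. Each node has a walk $\Gamma_\zeta$. The root walk $\Gamma_\emptyset$ starts at the initial state of the round and has length at most $n^k$; it is chosen below.

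Set $K'_0=1$. For $j=1,2,\dots$ in turn, put

$$K_j=\big\lceil 2(K'_0+\dots+K'_{j-1})/\underline p\big\rceil.$$

For a node $\zeta$ of length $j$, let $\Gamma_\zeta$ be a walk in $G(C)-\zeta$ that starts at the source of $t_j$ and has:

* at least $K_jn^k$ marked edges;
* radius $O(n)$;
* length at most $K'_jn^k$, for a suitable constant $K'_j$.

To obtain it, walk to a bottom class and apply Lemma 11(ii).

*One round.* Each node keeps a pointer to its first untraversed edge $t(\zeta)$. Define its requested move $e(\zeta)$ recursively. If the extended sequence $\zeta\,t(\zeta)$ is a node, let $e(\zeta)=e(\zeta\,t(\zeta))$. Otherwise let $e(\zeta)$ be the move to which $t(\zeta)$ belongs.

The strategy plays $e(\emptyset)$. The recursion defining this move follows a chain $t_1=t(\emptyset)$, $t_2=t(t_1)$, and so on, until $(t_1,\dots,t_l)$ is not a node. That sequence contains every transition of $e(\emptyset)$, so the observed transition equals exactly one $t_i$. Advance the pointer of $(t_1,\dots,t_{i-1})$, and no other pointer.

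The round ends when some walk is completed. It *succeeds* if this is the root walk.

*The requested move is available.* We maintain two properties:

1. The source of $e(\emptyset)$ is the current state.
2. If $\zeta t$ is a node and $t\ne t(\zeta)$, then $e(\zeta t)$ and $t$ have the same source.

Both hold initially, by the choice of starting vertices. Suppose $t_i$ is observed, and let $\zeta=(t_1,\dots,t_{i-1})$. If $\zeta t_i$ is a node, it still requests the move just played, whose source is that of $t_i$. So the conclusion of property 2 holds for every child of $\zeta$. The new edge $t(\zeta)$ starts at the new state, and hence so does the new move $e(\zeta)=e(\emptyset)$. Only prefixes of $\zeta$ change their requests, and property 2 places no condition on those requests. Both properties are preserved.

*Failure is unlikely.* Fix a node $\zeta$ of length $j\ge1$. Call a step a *trial* if $\zeta$ is a prefix of the current chain and the move played has a transition in $\zeta$. Whether a step is a trial is known before its outcome.

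At each trial, with conditional probability at least $\underline p$, the outcome belongs to $\zeta$. Such an outcome advances the pointer of a proper prefix of $\zeta$. This can happen at most

$$(K'_0+\dots+K'_{j-1})n^k\le\underline pK_jn^k/2$$

times in a round. On the other hand, each marked edge of $\Gamma_\zeta$ is traversed at a trial, so completing $\Gamma_\zeta$ takes at least $K_jn^k$ trials. By the Chernoff bound, this has probability at most $\exp(-\underline pK_jn^k/8)$. Summing over nodes, a round fails with probability at most $\exp(-\Omega(n^k))$.

*Repeating rounds.* At all times, the displacement within a round is the sum of the increments of the traversed parts of the walks. The non-root walks contribute at most $Kn$ in norm, where $K$ does not depend on the root walk.

Fix a configuration $(\bar s,0)$ with $\bar s\in S(C)$. Let $X$ be the set of configurations $(s,x)$ with $|x|\le(K+1)n$ that are reachable from it through $C$. For these, $x$ is within $O(1)$ of $V(C)$. The graph $G(C)$ is balanced because $C$ is. By Lemma 10, we can choose a root walk from $s$ that uses every edge, has increment $-x+O(1)$, and has length $O(n)$. Since $k\ge2$, its length is at most $n^k$ for large $n$.

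A successful round then ends in $X$ and includes a timed move. After a failed round, undo its $O(n^k)$ transitions in reverse order by Lemma 5(ii), which returns to the starting configuration. Costly moves occur only during this reversal.

Regeneration now gives a flow of radius $O(n)$ with $\mu(T)\ge1/2$ and $\mu(B)\le O(n^k)\exp(-\Omega(n^k))$. □

### 5.3. Classification of the cost ratio

**Theorem 14** (Order of the cost ratio).

(i) *Suppose $F_{2m+1}\cap T=\emptyset$. Then $\varepsilon(n)=\Theta(n^{-k})$, where $k\in\{0,\dots,2m\}$ is the last index for which $F_k$ meets $T$.*

(ii) *Otherwise, let $k$ be the largest integer in $\{2,\dots,m+1\}$ for which an eligible $k$-robust end component exists, and let $k=1$ if there is none. If $k\le m$, then $\varepsilon(n)=\exp(-\Theta(n^k))$. If $k=m+1$, then $\varepsilon(n)=0$ for all large $n$.*

**Proof.** Part (i) follows from Propositions 6 and 9(i). In (ii), the upper bound follows from Propositions 7 and 9(ii) when $k=1$, and from Proposition 13 when $k\ge2$. For $k\le m$, Proposition 12 gives the matching lower bound.

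Finally, an extreme flow comes from an irreducible chain on $N=O(n^m)$ configurations, whose positive transition probabilities are at least $\underline p$. Each of its stationary probabilities is at least $\underline p^N/N$. So $\varepsilon(n)$ is either zero or at least $\exp(-O(n^m))$. For $k=m+1$ and large $n$, Proposition 13 excludes the second alternative. □

We number these behaviors by *rank*. A function has rank $k$ if it is $\Theta(n^{-k})$ with $0\le k\le2m$. It has rank $2m+k$ if it is $\exp(-\Theta(n^k))$ with $1\le k\le m$, and rank $3m+1$ if it is eventually zero. Ranks are unaffected by constant factors and by linear changes of $n$.

## 6. Constrained optimization

We return to the system of the MDP. Let $T$ be the set of state-action moves.

### 6.1. A single component

Let $D$ be a component of the core. It is balanced, so it meets $T$. Define

$$g_D=\max\{r\cdot f:\ f\ge0\text{ a circulation on }D,\ w(f)=0,\ f(T)=1\}.$$

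Let $g_D(n)$ be the maximum of $r\cdot\mu/\mu(T)$ over nonzero flows on $D$ of radius $n$. Linear programming duality provides reduced costs $c\ge0$ such that

$$g_Df(T)-r\cdot f=c\cdot f \tag{10}$$

for every nonnegative zero-drift circulation $f$ on $D$. Fix any such $c$. Let $\varepsilon_D$ be the cost ratio of the system $D$ with $B=\{e:c(e)>0\}$.

**Lemma 15** (Component values).

(i) *$g_D-g_D(n)=\Theta(\varepsilon_D(n))$, and this tends to zero.*

(ii) *$J_{2n+O(1)}(s)\ge g_D(n)$ for every $s\in S(D)$.*

(iii) *Consider a $\sigma$-feasible policy that is stationary in $(s,y)$. Each recurrent class it reaches uses moves from a single component $D$ of the core, and has average reward at most $g_D(\sigma+O(1))$.*

**Proof.** The first claim of (i) is immediate from (10). A maximizer defining $g_D$ has balanced support, which avoids $B$ and meets $T$. All moves of $D$ are quiet in $D$, so this support lies in $F_1$. Thus $\varepsilon_D(n)=O(1/n)$.

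For (ii), choose an extreme flow attaining $g_D(n)$. Use Lemma 5(ii) at most $|S|$ times to reach a state of its recurrent class. Then follow the appropriate translate of its chain, omitting waste loops.

For (iii), insert the waste loops prescribed by (2). The invariant law of the class becomes a flow of radius $\sigma+O(1)$, whose moves form an end component. □

In particular:

$$\text{if }E=E^*\text{ is an end component, then }J_\infty=g_E\text{ and }\Delta\text{ has the rank of }\varepsilon_E. \tag{11}$$

### 6.2. General models

**Proof of Theorem 1.** Put $\lambda(e)=J_\infty(s(e))-p_eJ_\infty$. Prepending one action to a policy increases its allowance by $O(1)$, so $\lambda\ge0$. Call $e$ *neutral* if $\lambda(e)=0$; waste loops are neutral.

It follows that $J_\infty$ has a constant value $J_\infty(D)$ on each component $D$ of the core. By Lemma 15, $J_\infty(D)\ge g_D$, and the function

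$$\ell_D(n)=J_\infty(D)-g_D(n)$$

has a rank. Let $S_i$ be the union of the sets $S(D)$ for which this rank is at least $i$.

*Reaching $S_i$.* An *excursion* is a strategy that starts in $s_0$ at some position, uses only neutral moves, stays in the box $|x|\le n$, and stops in finite expected time. Let $\varepsilon_i(n)$ be the least probability that an excursion stops outside $S_i$.

This is itself a cost ratio. Keep the neutral moves and add a state $*$. At $*$, add loops with increments $\pm\iota_1,\dots,\pm\iota_m$ and a zero-increment move to $s_0$. From each state of $S$, add a zero-increment stopping move to $*$. Declare only the stopping moves timed, and those from outside $S_i$ costly. Every excursion can be closed up at $*$ to give a flow. Conversely, an extreme flow that uses stopping moves decomposes into excursions. So Theorem 14 shows that $\varepsilon_i$ has a rank.

That rank is not in $\{1,\dots,2m\}$. Indeed, if $\varepsilon_i(n)\to0$, the maximal probability of reaching $S_i$ by neutral moves, ignoring positions, is one. In a finite MDP this is achieved by a stationary strategy, whose hitting time has a geometric tail. Truncating it after a small multiple of $n$ steps gives $\varepsilon_i(n)\le\exp(-\Omega(n))$.

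Let $i\in\{0,\dots,3m+1\}$ be the largest index for which $\varepsilon_i$ has rank at least $i$. We show that $\Delta$ has rank $i$.

*Upper bound.* Follow an optimal excursion for $S_i$. If it stops in $S(D)\subset S_i$, continue as in Lemma 15(ii). Otherwise continue with any $\sigma_0$-feasible policy. During the excursion, $J_\infty(s_t)$ is a bounded martingale. Hence

$$\Delta(4n+O(1))\le\max_{S(D)\subset S_i}\ell_D(n)+O(\varepsilon_i(n)),$$

where an empty maximum is zero. The right side has rank at least $i$.

*Lower bound.* We may assume $i\le3m$. Take an optimal $\sigma$-feasible policy that is stationary in $(s,y)$. Let $\tau$ be the time at which it enters a recurrent class, and let $D$ be the corresponding random component. With $n=\sigma+O(1)$, Lemma 15(iii) gives

$$\Delta(\sigma)\ge\mathbb E\sum_{t<\tau}\lambda(s_t,a_t)+\mathbb E\,\ell_D(n).$$

Stop at time $\tau$, or just before the first non-neutral move if that comes earlier. With waste loops inserted, this is an excursion. It therefore stops outside $S_{i+1}$ with probability at least $\varepsilon_{i+1}(n)$. On that event, either a non-neutral move is played before $\tau$, or $\ell_D$ has rank at most $i$. Thus

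$$\Delta(\sigma)\ge\varepsilon_{i+1}(n)\,\phi(n)$$

for a function $\phi$ of rank at most $i$.

By the choice of $i$, the function $\varepsilon_{i+1}$ also has rank at most $i$. If $i\le2m$, its rank must be zero. If $i=2m+k$ with $k\ge1$, both factors are at least $\exp(-O(n^k))$, and so is their product. In either case we obtain the lower bound of rank $i$. Since $\Delta(\sigma)\to0$, we have $i\ge1$.

*Discounting.* Let $0<\gamma<1$. After each pair $(s,a)$, move with probability $1-\gamma$ to an absorbing state with increment zero and reward $r(s,a)$. This does not change feasibility, and the new average reward is $1-\gamma$ times the original discounted reward. So the classification applies. Following an unconstrained optimal policy for $\Omega(\sigma)$ steps, and then a $\sigma_0$-feasible policy, loses at most $\exp(-\Omega(\sigma))$. This excludes case 1.

Section 7 shows that all cases occur for the average reward. □

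### 6.3. Communicating models

**Proof of Theorem 2.** (i) Starting at position zero, play $|S|$ moves chosen uniformly among those available. Next, play strictly safe actions until the position is nonpositive, and return it to zero by waste loops. These rounds have bounded length, and every move occurs in them with positive probability. Hence $E^*=E$, and (11) applies. The program defining $g_E$ is (3), with waste loops as slack variables.

(ii) One dual linear program gives $B$. Each step of (5) requires an end-component decomposition, Gaussian elimination, and one linear program per move to test membership in $\operatorname{bal}$. All these computations use subsets of the original data. By Theorem 14, $2m+1$ steps suffice.

(iii) Work in the original units, and give the waste loops the cost vectors $\iota_i$. For $A\subset E$, define

$$\mathcal H_A=\Big\{\sum_ef(e)d(e):\ f\text{ a circulation on }A,\ f(T)=1\Big\}.$$

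These affine subspaces do not depend on $\rho$. Assume that $\rho$ belongs to none of the proper ones. If $A$ is nonempty and balanced, then $\rho\in\mathcal H_A$ and $\mathcal H_A-\rho\subset L(A)$. Hence $L(A)=\mathbb R^m$.

Suppose an optimal solution of (3) is supported on one recurrent class. Place its slack on waste loops at a state of that class. Its support becomes an eligible balanced end component with $L=\mathbb R^m$, which is stable. Proposition 9(ii) applies.

Conversely, suppose a component $C$ of $F_1$ meets $F_2\cap T$. Then $F_2\cap C$ is balanced, with $L(F_2\cap C)=\mathbb R^m$. So the drift of a positive circulation on $C$ can be cancelled, and $C$ is balanced. By (10), it supports an optimal solution with a single recurrent class. If there is no such solution, then $F_2\cap T=\emptyset$, and the exponent is $1$. □

## 7. Illustrative examples

### 7.1. The transmission queue

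Consider the admission problem of Golan & Shimkin (2024, Section 7.3) under the average reward criterion. The queue starts empty and evolves as

$$q_{t+1}=q_t-\mathbf 1\{q_t>0\}+\min(a_t,b_t).$$

The batches $b_t$ are independent and uniform on $\{0,2\}$, and $0\le a_t\le\min(10-q_t,2)$. The cost is $d=\mathbf 1\{q>0\}$ and the reward is $d-0.1q$. Let $\rho\in[1/2,3/4]$ be rational, and keep only reachable states.

After any finite history, one can stop admissions, drain the queue, idle until the position is nonpositive, and return it to zero by waste loops. So every move is in the core, and (11) applies.

For state-action frequencies $f$ with throughput $\alpha$, the balance equation at $q=0$ gives

$$r\cdot f=0.1+0.7\alpha-0.1\Big(f(0,0)+f(1,0)+\sum_{q,a}f(q,a)(q-2)^+\Big).$$

The moves that are not penalized in this formula contain the single component

$$C=\{(0,1),(0,2),(1,1),(1,2),(2,0),(2,1)\}.$$

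On $C$ we have $4\alpha-2=f(0,2)+f(1,2)+f(2,1)$. The throughput ranges over $[1/2,3/4]$, and each endpoint is attained by just one recurrent class of a deterministic policy. Thus $J_\infty=0.1+0.7\rho$. The costly moves are the penalized ones and the waste loops.

If $1/2<\rho<3/4$, then $C$ is stable. In any end component within $C$, veto all transitions that admit a packet. The bottom class consists of loops at $q=0$ with negative increment, so $\kappa=1$. Hence $\Delta(\sigma)=\exp(-\Theta(\sigma))$. This covers the value $\rho=0.6$ used by Golan & Shimkin.

If $\rho$ is $1/2$ or $3/4$, then $F_1$ is that single recurrent class, with $L(F_1)=\{0\}\ne V(F_1)$. Some move of it is not quiet, so $F_2=\emptyset$ and $\Delta(\sigma)=\Theta(1/\sigma)$.

### 7.2. All polynomial rates

In this subsection and the next, we list certain actions and give them the reward $\sum_iw_i$. We also add, at every state, extra actions leading to any state with any increment in $\{-1,0,1\}^m$, with reward $\sum_iw_i-1$. Assumption 2 then holds. The listed actions will support a zero-drift circulation, so $g_E=0$. In (10), the costly moves can be taken to be the extra actions and the waste loops.

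Take states $o$ and $o_i^\pm$ for $1\le i\le m$. Let $U_i$ consist of the loop at $o_i^+$ with increment $\iota_i$ and the loop at $o_i^-$ with increment $-\iota_i$.

Let $W_i$ contain a two-step transfer for every ordered pair of states, possibly equal, in $\{o\}\cup\{o_j^\pm:j<i\}$. The first step has increment zero and tosses a fair coin between two private intermediate states. The second step reaches the destination with increment $\iota_i$ or $-\iota_i$, according to the toss. Put

$$X_i=\bigcup_{j\le i}(W_j\cup U_j),\qquad Y_i=X_i\setminus U_i.$$

Both sets are balanced, and

$$L(X_i)=V(X_i)=\operatorname{span}(\iota_1,\dots,\iota_i),\qquad L(Y_i)=\operatorname{span}(\iota_1,\dots,\iota_{i-1}).$$

All moves are quiet in $X_i$, whose components are $Y_i$ and the two unbalanced loops of $U_i$. In $Y_i$, exactly the coin tosses of $W_i$ fail to be quiet. The sequence $F_1,F_2,\dots$ is therefore

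$$X_m,\ Y_m,\ X_{m-1},\ Y_{m-1},\ \dots,\ X_1,\ Y_1,\ \emptyset.$$

So $\Delta(\sigma)=\Theta(\sigma^{-2m})$.

If both branches of $W_1$ are given the increment $\iota_1$, the only change is that $Y_1$ is no longer balanced. The exponent becomes $2m-1$. Smaller exponents follow by using fewer constraints and adding vacuous ones.

### 7.3. All exponential rates

Let $m\ge2$, and modify the preceding model as follows.

* Delete the states $o_m^\pm$.
* For $i\ge2$, make each transfer in $W_i$ a single deterministic move with increment $\iota_i$.
* Give the two branches of $W_1$ the increments $\iota_1$ and $\iota_1-\iota_m$.

The listed moves form a balanced end component: $W_1$ can cancel positive drift in coordinate $m$, and the loops can cancel the rest. Its only random move is the coin in $W_1$.

Vetoing the branch $\iota_1$ leaves a balanced bottom class, with $\kappa=\infty$. Vetoing the other branch leaves a bottom class $H$ on which the recursion of Lemma 11 removes $W_m,W_{m-1},\dots,W_1$ in turn. So $\kappa(H)=m$, and the end component is $m$-robust.

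No eligible end component is $(m+1)$-robust. If it contains the coin, the second veto leaves a bottom class inside $H$. If it does not, it is unbalanced: either it is a single loop, or it has positive drift in the largest coordinate $i$ for which it meets $W_i$.

Hence $\Delta(\sigma)=\exp(-\Theta(\sigma^m))$. Smaller degrees follow as before, and degree one is supplied by Section 7.1. Constant rewards give $\Delta=0$. This completes the proof of Theorem 1.

## 8. Conclusion

With $m$ grid-valued burstiness constraints, the price of burstiness has exactly $3m+1$ possible orders. The polynomial orders count nested levels of drift correction and noise correction. The exponential orders measure how long the controller can withstand a run of unfavorable outcomes. For communicating models with strictly safe actions, the order is determined by the original model, without constructing the augmented state space.

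The constants in our bounds depend on the model, and we have not determined their best values. We also leave open the complexity of computing the exponential degree, and whether the classification holds for constraint data that lie on no common grid.
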